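\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\NAME}{D-UTS}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tmax}{\theta^{\max}}

\begin{document}

\title{Unimodal Thompson Sampling for Arbitrary Bounded Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unimodal Multi--Armed Bandit (MAB) problems on a graph with $K$ arms and arbitrary reward distributions on $[0,1]$. We equip the Unimodal Thompson Sampling (UTS) algorithm of Paladino et al.\ with Dirichlet posteriors, which leaves it unchanged on Bernoulli arms. We prove that its pseudo--regret is at most $\Gamma\log T+O(K\delta^{-2}\log(K/\delta))$ at every horizon $T$. Here $\Gamma$ is the optimal nonparametric coefficient, and $\delta$ is the smallest gap between a suboptimal arm and its best neighbor. The coefficient $\Gamma$ never exceeds the Bernoulli coefficient of earlier bounds and can be smaller by an arbitrarily large factor. The bound has no factor $1+\eps$ and no $\log\log T$ term, and it holds with or without forced pulls of the leader. We also show that, for this algorithm, the additive term is tight up to its logarithm, already on Bernoulli line graphs.
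\end{abstract}

\section{Introduction}

In a Multi--Armed Bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and sees a random reward from that arm alone. Its \emph{regret} is the expected reward it loses by not always pulling the best arm. In a \emph{Unimodal} MAB (UMAB) the arms are the nodes of a known graph, and every suboptimal arm has a strictly better neighbor \citep{yu2011,combes2014}. An arm that beats its neighbors is then optimal, so only the neighbors of the best arm need to be explored indefinitely.

Pricing, bidding and advertising are standard applications of this model. Their rewards are amounts of money, which need not be binary or belong to a known parametric family. Treating such rewards as if they were Bernoulli can be very costly. A neighbor of the best arm with gap $\Delta$ contributes order $\log(T)/\Delta$ to the Bernoulli bound. If its rewards are in fact constant, a contribution of $\log T$ suffices, however small $\Delta$ is.

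\citet{paladino2017} introduced Unimodal Thompson Sampling (UTS). It runs Thompson Sampling \citep{thompson1933} on the empirically best arm, called the \emph{leader}, and on its neighbors, and it periodically forces a pull of the leader. Their main theorem bounds the regret by
\begin{equation}\label{eq:old}
(1+\eps)\,\Gamma_{KL}\,[\log T+\log\log T]+\tilde C
\end{equation}
for every $\eps>0$. Here $\Gamma_{KL}$ is the optimal coefficient for Bernoulli rewards, and $\tilde C$ is an unspecified function of $\eps$ and of the instance. \citet{trinh2020} identified a gap in the treatment of suboptimal leaders in that proof. For Bernoulli rewards and any finite forcing period $\gamma\ge2$, they proved the bound $(1+\eps)\Gamma_{KL}\log T+C(\mu,\gamma,\eps)$, and they conjectured that forcing is unnecessary. To our knowledge, these and all later asymptotic optimality results for UMABs concern one--parameter reward families. Our contributions are the following:
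\begin{itemize}
\item we extend UTS to all reward distributions on $[0,1]$ and prove that the resulting algorithm, \NAME{}, attains the optimal nonparametric coefficient $\Gamma\le\Gamma_{KL}$, with or without forcing;
\item we remove the factor $1+\eps$ and the $\log\log T$ term from~\eqref{eq:old}, and replace $\tilde C$ by a universal multiple of $K\delta^{-2}\log(K/\delta)$, where $\delta$ is the smallest gap between a suboptimal arm and its best neighbor (Theorem~\ref{teo:main});
\item we exhibit Bernoulli line graphs on which $\Gamma=0$ and the total regret of UTS is at least of order $K\delta^{-2}$ (Theorem~\ref{teo:line}).
\end{itemize}

\section{Related work}

\citet{combes2014} proved the Bernoulli lower bound for UMABs and matched it asymptotically with OSUB. \citet{saber2020,saber2021} gave deterministic algorithms without forcing. Their bound for IMED-UB covers one--parameter exponential families and has a multiplicative slack and an $O(\sqrt{\log T})$ remainder. A preprint of \citet{yang2021} states a bound $(1+\eps)\Gamma_{KL}\log T+O_{\mu,\eps}(1)$ for Bernoulli UTS without forcing, as conjectured by \citet{trinh2020}. That statement also follows from Theorem~\ref{teo:main}, whose proof does not use it. \citet{wang2026} obtains the Gaussian coefficient on a line, in the almost sure sense, with a profile--likelihood sampler. Multimodal rewards are studied by \citet{saber2024} and \citet{reveillard2025}.

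For bounded rewards without a graph structure, the lower bound is due to \citet{burnetas1996}. It is attained by the algorithms of \citet{honda2010,honda2015} and \citet{garivier2022}, and by the nonparametric Thompson Sampling of \citet{riou2020}, whose sampler we borrow. These algorithms pay a logarithmic price for every suboptimal arm. Tail bounds for Dirichlet averages and their use in bandits were developed further by \citet{baudry2021,baudry2023} and \citet{belomestny2023}. Our proof also uses the comparison argument of \citet{agrawal2013}, and the fact that Chernoff's bound can be reversed for log--concave laws \citep{brazitikos2024}.

\section{Problem Formulation}

Let $G=(A,E)$ be a known undirected graph on the arms $A=\{a_1,\dots,a_K\}$, with $K\ge2$. Write $N(i)$ for the set of indices of the neighbors of $a_i$, and $N^+(i)=N(i)\cup\{i\}$. Arm $a_i$ has an unknown distribution $\mathcal D_i$ on $[0,1]$ with mean $\mu_i$. Its $n$--th pull returns $X_{i,n}\sim\mathcal D_i$, and all these variables are independent.

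\begin{definition}
The instance is a \emph{UMAB setting} if a unique arm $a_{i^*}$ has the largest mean $\mu^*$ and
\[
\delta:=\min_{i\ne i^*}\Big(\max_{j\in N(i)}\mu_j-\mu_i\Big)>0 .
\]
\end{definition}

Equivalently, every arm is joined to $a_{i^*}$ by a path of strictly increasing means. The gaps $\Delta_i=\mu^*-\mu_i$ satisfy $\delta\le\Delta_i\le1-\mu_i$ for $i\neq i^*$. A policy $\mathfrak U$ that pulls $a_{i_t}$ in round $t$ has pseudo--regret $R_T(\mathfrak U)=\E\sum_{t=1}^T\Delta_{i_t}$.

We write $KL(\cdot,\cdot)$ for the Kullback--Leibler divergence, and identify a number in $[0,1]$ with the Bernoulli law of that mean. Let $\Kinf(\mathcal D,\mu)$ be the infimum of $KL(\mathcal D,\mathcal D')$ over the laws $\mathcal D'$ on $[0,1]$ with mean larger than $\mu$. It is infinite for $\mu=1$. For $0<\mu<1$ it has the dual form \citep{honda2010,garivier2022}
\begin{equation}\label{eq:dual}
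\Kinf(\mathcal D,\mu)=\max_{0\le u\le1}\E_{X\sim\mathcal D}\log\Big(1-u+u\,\frac{1-X}{1-\mu}\Big).
\end{equation}
The two coefficients of the introduction are
\[
\Gamma=\sum_{i\in N(i^*)}\frac{\Delta_i}{\Kinf(\mathcal D_i,\mu^*)},
\qquad
\Gamma_{KL}=\sum_{i\in N(i^*)}\frac{\Delta_i}{KL(\mu_i,\mu^*)} .
\]
Both vanish if $\mu^*=1$. If $\mu^*<1$, taking $u=\Delta_i/\mu^*$ in~\eqref{eq:dual} and using strict concavity in $X$ gives $\Kinf(\mathcal D_i,\mu^*)\ge KL(\mu_i,\mu^*)$, with equality exactly when $\mathcal D_i$ is Bernoulli. The difference can be large. For a constant arm, $u=1$ shows that its term in $\Gamma$ is at most $1$, while its term in $\Gamma_{KL}$ is asymptotic to $2\mu^*(1-\mu^*)/\Delta_i$ as $\Delta_i\to0$.

The following lower bound is a routine combination of the arguments of \citet{burnetas1996} and \citet{combes2014}.

\begin{theorem}\label{teo:lower}
Suppose that $R_T(\mathfrak U)=o(T^c)$ for all $c>0$ and all UMAB settings on $G$. Then $\liminf_{T\to\infty}R_T(\mathfrak U)/\log T\ge\Gamma$ in every UMAB setting on $G$.
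\end{theorem}

\begin{proof}
Assume $\mu^*<1$, fix $i\in N(i^*)$, and replace $\mathcal D_i$ by a law $\mathcal D'$ with mean above $\mu^*$. The new instance is a UMAB setting: $a_{i^*}$ has the better neighbor $a_i$, and the remaining arms keep theirs. Let $n_i$ be the number of pulls of $a_i$ in $T$ rounds, and let $\E'$ refer to the new instance. The chain rule and data processing give $\E[n_i]\,KL(\mathcal D_i,\mathcal D')\ge KL(\E[n_i]/T,\E'[n_i]/T)$ \citep{garivier2019}. Both $\E[n_i]$ and $T-\E'[n_i]$ are $o(T^c)$ for all $c>0$, so the right side is at least $(1-o(1))\log T$. Optimize over $\mathcal D'$ and sum over $i$.
\end{proof}

\section{The \NAME{} algorithm}

\NAME{} (Dirichlet UTS) keeps the selection rule of UTS. It uses a posterior that depends on the whole empirical distribution of an arm, and it makes forcing optional.

\subsection{The \NAME{} pseudo--code}

\begin{algorithm}[ht]
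\caption{\NAME{}}\label{alg:duts}
\begin{algorithmic}[1]
\STATE {\bf Input:} graph $G$, an admissible forcing schedule
\FOR{$t=1,2,\dots$}
\STATE Choose a leader $l(t)\in\arg\max_i\hat\mu_{i,t}$
\IF{the schedule forces round $t$}
\STATE Pull $a_{l(t)}$
\ELSE
\STATE Draw $\theta_{i,t}$ by~\eqref{eq:sample}, independently for each $i\in N^+(l(t))$
\STATE Pull the arm with the largest sample
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $T_{i,t}$ be the number of pulls of $a_i$ before round $t$. Let $m_{i,n}$ be the average of its first $n$ rewards, with $m_{i,0}=0$, and put $\hat\mu_{i,t}=m_{i,T_{i,t}}$. In Algorithm~\ref{alg:duts}, ties for the leader are broken by any rule based on the past. The Thompson sample of an arm with observed rewards $x_1,\dots,x_n$ is
\begin{equation}\label{eq:sample}
\theta=\frac{\omega_++\sum_{s=1}^n\omega_sx_s}{\omega_++\omega_0+\sum_{s=1}^n\omega_s},
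\end{equation}
where the $\omega$'s are fresh independent exponential variables of mean one. This is a Dirichlet average of the rewards and of two artificial observations, $1$ and $0$. It is the sampler of \citet{riou2020} with the observation $0$ added.

A \emph{schedule} decides, from the past and the current leader, whether a round is \emph{forced}. The other rounds are \emph{sampling rounds}. A schedule is \emph{admissible} if any two forced rounds with the same leader are separated by a sampling round with that leader.

\begin{remark}
For binary rewards with sum $S$, the law of~\eqref{eq:sample} is $Beta(1+S,1+n-S)$. Forcing one in every $|N^+(k)|$ rounds led by $a_k$ is admissible, and on Bernoulli arms it gives exactly the UTS of \citet{paladino2017} with uniform priors. Any period $\gamma\ge2$ is admissible, and so is never forcing. Starting with one pull of each arm, as \citet{trinh2020} do, adds at most $K$ to the upper bound below, with the same proof.
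\end{remark}

\subsection{Finite--time analysis of \NAME{}}

\begin{theorem}\label{teo:main}
There is a universal constant $C$ such that, for every UMAB setting with rewards in $[0,1]$, every admissible schedule and every $T\ge1$,
\[
R_T(\text{\NAME{}})\le\sum_{i\in N(i^*)}\frac{\mu^*-\mu_i}{\Kinf(\mathcal D_i,\mu^*)}\,\log T+C\,\frac{K}{\delta^2}\log\frac K\delta .
\]
The regret due to the arms outside $N^+(i^*)$ is at most the second term.
\end{theorem}

Together with Theorem~\ref{teo:lower}, this gives $R_T(\text{\NAME{}})/\log T\to\Gamma$.

\begin{proof}[Sketch of proof]
Appendix A contains the full argument. The analyses of \citet{paladino2017} and \citet{trinh2020} use forcing to correct an overestimated leader. They adapt an argument of \citet{kaufmann2012} to correct its underestimated neighbor. We replace both steps by a self--bounding inequality.

Consider a set $B$ of sampling rounds with a suboptimal leader. If the winning sample is not much above the leader's empirical mean, then either an overestimated leader or a better neighbor has missed a chance to be pulled. Such rounds are counted by inverse posterior probabilities, which we estimate uniformly over reward distributions using log--concavity. Otherwise the winning sample is well above the empirical mean of its own arm. After a number of pulls of that arm that does not depend on $T$, this has probability at most $1/(2K)$. Thus $\E|B|\le Q+\frac12\E|B|$, with $Q$ independent of $T$.

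The remaining ingredient concerns rounds in which the optimal arm is sampled. In $M$ such rounds, $a_i$ is pulled at most $\log(M)/\Kinf(\mathcal D_i,\mu^*)$ times in expectation, plus a constant. To avoid an $\eps$, we compare the sample of $a_i$ after $n$ pulls with a threshold at distance $O(1/n)$ from $\mu^*$, and apply Wald's identity to the random walk given by~\eqref{eq:dual}.
\end{proof}

\section{Tightness on Line Graphs}

The additive term of Theorem~\ref{teo:main} involves $\delta$, which can be far smaller than every $\Delta_i$. This dependence is a real feature of the algorithm, including the original UTS.

\begin{theorem}\label{teo:line}
Let $K\ge4$ and $0<\delta\le1/(4K)$. On the line $a_1,\dots,a_K$, take Bernoulli rewards with $\mu_i=\frac14+(i-1)\delta$ for $i<K$ and $\mu_K=1$. Then $\Gamma=0$ and $\Delta_i\ge\frac12$ for all $i<K$. If ties for the leader go to the smallest index, then for every admissible schedule
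\[
\lim_{T\to\infty}R_T(\text{\NAME{}})\ge c\,\frac K{\delta^2},
\]
where $c>0$ is a universal constant.
\end{theorem}

\begin{proof}[Sketch of proof]
The full argument is in Appendix B. The algorithm cannot move past $a_j$ until $a_j$ has been the leader. Suppose that the first $n\le1/\delta$ rewards of $a_j$ have an unusually small sum $S$. The expected wait for its next pull is then at least of the order of the inverse probability of that sum. Each triple $(j,n,S)$ therefore contributes a constant to the regret, and there are order $K/\delta^2$ triples.
\end{proof}

\section{Conclusions and Future Work}

With Dirichlet posteriors, UTS is asymptotically optimal on every graph and for all rewards in $[0,1]$, whether or not the leader is forced. Its regret exceeds $\Gamma\log T$ by at most a constant. On lines, the worst case of this constant is $K/\delta^2$ up to a logarithm.

We have not optimized the universal constants, and we do not know whether the factor $\log(K/\delta)$ is needed. Theorem~\ref{teo:line} concerns this algorithm and is not a lower bound for all policies. It would be useful to find a nonparametric sampler that looks beyond the leader's neighborhood, crosses nearly flat regions faster, and still attains $\Gamma$.

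\clearpage
\section{Appendix A: Proof of Theorem~\ref{teo:main}}

In both appendices, $C$ and $c$ are positive universal constants that may change from line to line. We use the following standard facts, where $m_n$ is the average of $n$ i.i.d.\ variables $X_s\in[0,1]$ with mean $\mu$.
\begin{itemize}
\item[(F1)] For $x>0$, the maximal Hoeffding inequality gives $\P(\exists s\ge n:m_s\ge\mu+x)\le e^{-2nx^2}$, and likewise for downward deviations. For $0<a<1$, Chernoff's bound gives $\P(m_n<(1-a)\mu)\le e^{-n\mu a^2/2}$.
\item[(F2)] Let $V=\frac1n\sum_s(X_s-m_n)^2$ and $x>0$. With probability at least $1-3e^{-x}$, we have $|m_n-\mu|\le\sqrt{2Vx/n}+3x/n$ \citep[Theorem~1]{audibert2009}.
\item[(F3)] A nonconstant linear function $Z$ of a log--concave random vector has a log--concave density and a log--concave survival function, and $\P(Z>\E Z)\ge1/e$ \citep[Section~5]{lovasz2007}. This applies to linear combinations of the $\omega$'s. It also applies to $\theta$, a linear function of a uniform point of a simplex.
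\item[(F4)] A probability density with variance $\sigma^2$ has supremum at least $1/(\sqrt{12}\,\sigma)$.
\item[(F5)] $KL(p,q)\ge2(p-q)^2$ and $KL(p,q)\ge(p-q)^2/(2\max\{p,q\})$.
\end{itemize}

\subsection{The law of one Thompson sample}

Fix $x_1,\dots,x_n\in[0,1]$ with average $m$, and let $p(y)=\P(\theta>y)$ for $\theta$ as in~\eqref{eq:sample}. For a given $y<1$, put $x_0=0$ and
\[
\rho=1-y,\qquad Y_s=\frac{1-x_s}{\rho},\qquad f_s(u)=1-u+uY_s,\qquad W(u)=\prod_{s=1}^nf_s(u).
\]
For $0<u<1$, also put
\[
\Psi(u)=u(1-u)f_0(u)W(u),\qquad
\sigma(u)^2=-(\log\Psi)''(u)=\frac1{u^2}+\frac1{(1-u)^2}+\sum_{s=0}^n\frac{(Y_s-1)^2}{f_s(u)^2}.
\]
Parts (i) and (ii) below are Chernoff bounds of the kind found in the work on Dirichlet sampling cited above.

\begin{lemma}\label{lem:tails}
The following statements hold, where $0<y<1$ in (iii)--(v).
\begin{itemize}
\item[(i)] $p(y)\le1/W(u)$ for all $u\in[0,1]$.
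\item[(ii)] $p(y)\le e^{-nKL(m,y)}$ for $m<y<1$. For $x>0$, both $\P(\theta>m+x)$ and $\P(\theta<m-x)$ are at most $e^{-2nx^2}$.
\item[(iii)] $p(y)\ge(1-y)/e$ if $y\le m$, and $\P(\theta<y)\ge y/e$ if $y\ge m$.
\item[(iv)] $1/p(y)\le(4/\rho)\max_{0\le u\le1/2}W(u)^2$.
\item[(v)] If $0<\eps\le\rho$ and $D=2(n+1)/\eps$, then
\[
\frac1{p(y)}\le C+C\int_{1/(2D)}^{1-1/(2D)}\Psi(u)\sigma(u)^2\,du .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $U=\sum_{s=1}^n\omega_s(1-Y_s)$ and $Z=\omega_+-(y/\rho)\omega_0+U$. Then $\theta>y$ if and only if $Z>0$.

(i) If $y<0$, then $W\le1$ and there is nothing to prove. Otherwise
\[
p(y)\le\P(\omega_++U>0)=\E\min\{1,e^U\}\le\E e^{uU}=1/W(u).
\]

(ii) Take $u=1-m/y$. Concavity in $x_s$ gives $\log f_s(u)\ge x_s\log\frac my+(1-x_s)\log\frac{1-m}{1-y}$, with $0\log0=0$. Sum over $s$ and use (i). The second claim follows from (F5) and the symmetry $x_s\mapsto1-x_s$.

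(iii) The variable $\omega_+-(y/\rho)\omega_0$ is positive with probability $\rho$. Conditionally on that event it is exponential with mean one. Hence
\begin{equation}\label{eq:zero}
p(y)\ge\rho q,\qquad\text{where }q=\P(\omega_++U>0).
\end{equation}
If $y\le m$, then $\E U\ge0$ and $q\ge1/e$ by (F3). The other claim is symmetric.

For the last two parts we need an observation. Let $Z'$ be either $Z$ or $\omega_++U$, and suppose that $\P(Z'>0)<1$. Then there is $h\in(0,1]$ with
\begin{equation}\label{eq:tangent}
\P(Z'>z)\le\min\{1,\P(Z'>0)e^{-hz}\}\qquad\text{for all }z\in\mathbb R .
\end{equation}
Indeed, let $-h$ be a supergradient at $0$ of the concave function $\log\P(Z'>z)$. Letting $z\to-\infty$ shows that $h>0$. The summand $\omega_+$ makes $\P(Z'>z)$ at least a positive multiple of $e^{-z}$ for $z\ge0$, so $h\le1$.

(iv) If $q=1$, use~\eqref{eq:zero} and $W(0)=1$. Otherwise~\eqref{eq:tangent}, with $Z'=\omega_++U$, gives
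\[
\frac1{W(h/2)}\le\E e^{hZ'/2}\le\frac h2\int_{\mathbb R}e^{hz/2}\min\{1,qe^{-hz}\}\,dz=2\sqrt q .
\]
Combine this with~\eqref{eq:zero}.

(v) Write $p=p(y)<1$, and take $h$ from~\eqref{eq:tangent} with $Z'=Z$. For $0<u<1$ we have $\int e^{uz}\P(Z>z)\,dz=\E[e^{uZ}]/u=1/\Psi(u)$. So $z\mapsto\Psi(u)e^{uz}\P(Z>z)$ is a probability density, and its variance is $\sigma(u)^2$. Let $a=1-1/D$ and $u_0=ah$. By~\eqref{eq:tangent},
\[
e^{u_0z}\P(Z>z)\le\big(e^{hz}\P(Z>z)\big)^a\le p^a .
\]
Thus (F4) gives $p^{-a}\le\sqrt{12}\,\Psi(u_0)\sigma(u_0)$. Replacing all rewards by $0$ shows that $p\ge\rho^{n+1}\ge e^{-D}$, so $p^{-1/D}\le e$. Therefore
\begin{equation}\label{eq:point}
1/p\le e\sqrt{12}\,\Psi(u_0)\sigma(u_0).
\end{equation}

If $u_0\le1/D$, then $|u_0(Y_s-1)|\le1/(2(n+1))$ for $0\le s\le n$. This gives $\Psi(u_0)\le\sqrt e\,u_0$ and $u_0^2\sigma(u_0)^2\le3$, so $1/p\le C$.

Otherwise $1/D\le u_0\le1-1/D$, and we use the self--concordance of $-\log\Psi$. The function $\Psi$ is a product of positive affine factors. Let $b_j$ be their logarithmic derivatives at $u_0$, so that $\sum_jb_j^2=\sigma(u_0)^2$. Consider the numbers $v$ with $|v|\le1/(2\sigma(u_0))$ and $v\sum_jb_j\ge0$. They contain an interval of length $1/(2\sigma(u_0))$. For each of them $|vb_j|\le\frac12$ for all $j$. Applied to the factors $u$ and $1-u$, this shows that $u_0+v$ lies in the range of integration. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
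\[
\Psi(u_0+v)=\Psi(u_0)\prod_j(1+vb_j)\ge e^{-1/4}\Psi(u_0),\qquad
\sigma(u_0+v)^2=\sum_j\frac{b_j^2}{(1+vb_j)^2}\ge\frac49\sigma(u_0)^2 .
\]
The integral is therefore at least $c\,\Psi(u_0)\sigma(u_0)$, and~\eqref{eq:point} concludes the proof.
\end{proof}

\subsection{Averaging over the rewards of one arm}

Now let the rewards be i.i.d.\ on $[0,1]$ with mean $\mu$. Write $m_n$ and $p_n(y)$ for $m$ and $p(y)$ computed from the first $n$ rewards. Set
\[
g(\eps)=\eps^{-2}\log(e/\eps),\qquad\eta=\delta/48 .
\]

\begin{lemma}\label{lem:under}
For $0<\eps\le1$, we have $\sum_{n\ge0}\E[1/p_n(\mu-\eps)-1]\le Cg(\eps)$.
\end{lemma}

\begin{proof}
Let $y=\mu-\eps$. We may assume $y>0$, since otherwise $p_n(y)=1$. Note that $\rho\ge\eps$. We first show that
\begin{equation}\label{eq:moment}
\E\frac1{p_n(y)}\le C\Big(\log\frac{4(n+1)}\eps+\frac1{(n+1)\eps^2}\Big).
\end{equation}
We have $0\le(Y_0-1)/f_0\le1/u$, $f_0\le\min\{1+u/\rho,1/\rho\}$ and $f_s\ge1-u$. Hence
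\[
\Psi\sigma^2\le\frac{2(1+u/\rho)}{u(1-u)}\,W+\frac u\rho\sum_{s=1}^n(Y_s-1)^2\prod_{1\le s'\le n,\ s'\ne s}f_{s'} .
\]
Put $v=u\eps/\rho\in[0,1]$. For $s\ge1$ we have $\E Y_s=1-\eps/\rho$, so $\E f_s=1-v$. Also $\E(Y_s-1)^2\le\E[Y_s]/\rho+1\le2/\rho$. Using independence and $v(1-v)^n\le1/(n+1)$, we get
\[
\E[\Psi\sigma^2]\le\frac2{u(1-u)}\Big(1+\frac1{(n+1)\eps}\Big)+\frac{2n}{\rho^2}\,u(1-v)^{n-1}.
\]
The integral of the right side over the range in Lemma~\ref{lem:tails}(v) is at most
\[
4\Big(1+\frac1{(n+1)\eps}\Big)\log\frac{4(n+1)}\eps+\frac2{(n+1)\eps^2}.
\]
If $(n+1)\eps\ge1$, this proves~\eqref{eq:moment}. If not, the logarithm is at most $2\log(2/\eps)\le2/\eps$, and~\eqref{eq:moment} follows again.

Next we obtain exponential decay in $n$. Given the rewards, $\theta$ has mean $\bar m=(nm_n+1)/(n+2)$. We have $|\bar m-m_n|\le1/(n+2)$, and $p_n(\bar m)\ge1/e$ by (F3). If $\bar m\ge y$, then $1/p_n(y)-1\le e(1-p_n(y))$. If $\bar m<y$, log--concavity and Lemma~\ref{lem:tails}(ii) give
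\[
\frac{p_n(y+\eps/2)}{p_n(y)}\le\frac{p_n(\bar m+\eps/2)}{p_n(\bar m)}
\le\exp\Big(1-2n\Big(\frac\eps2-\frac1{n+2}\Big)_+^2\Big)\le e^{3-n\eps^2/2}.
\]
Moreover $\E[1-p_n(y)]\le\P(m_n<\mu-\eps/2)+e^{-n\eps^2/2}\le2e^{-n\eps^2/2}$. Applying~\eqref{eq:moment} with $\eps/2$ in place of $\eps$, we conclude that
\[
\E\Big[\frac1{p_n(y)}-1\Big]\le Ce^{-n\eps^2/2}\Big(\log\frac{8(n+1)}\eps+\frac1{(n+1)\eps^2}\Big).
\]
The sum over $n$ is at most $Cg(\eps)$.
\end{proof}

The next lemma takes the place of forcing. It bounds the expected wait for an overestimated arm to produce a sample slightly above its own empirical mean.

\begin{lemma}\label{lem:over}
Let $0<r\le1$, and define $y_n$ by $1-y_n=(1-\eta)\max\{1-m_n,r\}$. Then
\[
\sum_{n\ge1}\E\frac{\ind\{m_n>\mu+\delta/2\}}{p_n(y_n)}\le\frac C{r\delta^2}.
\]
\end{lemma}

\begin{proof}
Fix $n$ and take $y=y_n$, so that $r/2\le\rho<1$. Let $V\le\frac14$ be the empirical variance of the rewards. Over $1\le s\le n$, the average of $Y_s-1$ is at most $\eta/(1-\eta)\le2\eta$, and the average of $(Y_s-1)^2$ is at least $V/\rho^2$. For $0<1+z\le1/\rho$ we have $\log(1+z)\le z-\rho z^2/2$. Hence, for $0\le u\le\frac12$,
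\[
\tfrac1n\log W(u)\le2\eta u-\tfrac12u^2V\le\min\{\eta,2\eta^2/V\}.
\]
Let $\zeta=n\min\{\delta/12,\delta^2/(32V)\}$. By Lemma~\ref{lem:tails}(iv), $1/p_n(y_n)\le(8/r)e^{\zeta/2}$.

If $\zeta\ge x$, then $\sqrt{2Vx/n}+3x/n\le\delta/2$. So (F2) gives $\P(m_n>\mu+\delta/2,\ \zeta\ge x)\le3e^{-x}$. Since always $\zeta\ge\zeta_0:=n\delta^2/12$,
\[
\E\big[\ind\{m_n>\mu+\delta/2\}e^{\zeta/2}\big]\le3e^{-\zeta_0/2}+\frac32\int_{\zeta_0}^\infty e^{-x/2}\,dx=6e^{-n\delta^2/24}.
\]
Sum over $n$.
\end{proof}

Call a sample $\theta$ drawn from $n$ rewards \emph{inflated} if
\[
1-\theta<(1-\eta)\max\{1-m_n,1-\mu\}.
\]
Let $\pi_n$ be the probability of this event given the rewards.

\begin{lemma}\label{lem:inflated}
If $\mu<1$ and $0<\beta<1$, then $\displaystyle\sum_{n\ge0}\P(\pi_n>\beta)\le\frac{C\log(e/\beta)}{(1-\mu)\delta^2}$.
\end{lemma}

\begin{proof}
Let $\alpha=\eta^2(1-\mu)/8$ and $w=\max\{1-m_n,1-\mu\}$. Apply (F1) to the variables $1-X_s$. Outside an event of probability at most $e^{-n\alpha}$, we have $1-m_n\ge(1-\eta/2)(1-\mu)$, and thus $1-m_n\ge(1-\eta/2)w$. In that case (F5) gives
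\[
KL\big(1-m_n,(1-\eta)w\big)\ge\frac{(\eta w/2)^2}{2w}\ge\alpha ,
\]
so $\pi_n\le e^{-n\alpha}$ by Lemma~\ref{lem:tails}(ii). The sum is therefore at most $1+\log(1/\beta)/\alpha+1/\alpha$.
\end{proof}

\subsection{Counting rounds}

All sets of rounds in this appendix are subsets of $\{1,\dots,T\}$. Let $\mathcal F_t$ contain everything known just before the samples of round $t$ are drawn, including the leader and the decision to force. A set $B$ of rounds is \emph{predictable} if $\{t\in B\}\in\mathcal F_t$ for all $t$. In a sampling round, the arms in $N^+(l(t))$ are the \emph{candidates}, and $\tmax_t$ is their largest sample. We write $p_{k,n}$ and $\pi_{k,n}$ for the quantities above computed for arm $a_k$.

The following lemma is the argument of \citet{agrawal2013}, with thresholds that may depend on the rewards.

\begin{lemma}\label{lem:compare}
Let $y_n<1$ and $I_n\in\{0,1\}$ be functions of the first $n$ rewards of $a_k$. Consider the sampling rounds in which $a_k$ is a candidate, $I_{T_{k,t}}=1$ and $\tmax_t\le y_{T_{k,t}}$. Their expected number is at most $\sum_{n\ge0}\E[I_n(1/p_{k,n}(y_n)-1)]$. In particular, for $0<\eps\le1$,
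\begin{equation}\label{eq:low}
\E\,\big|\{t:\ a_k\text{ is a candidate and }\tmax_t\le\mu_k-\eps\}\big|\le Cg(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\mathcal F_t$ in a round where $a_k$ is a candidate. Let $n=T_{k,t}$ and $p=p_{k,n}(y_n)$. Let $w$ be the probability that all the other samples are at most $y_n$. Then $\P(\tmax_t\le y_n\mid\mathcal F_t)=(1-p)w$ and $\P(i_t=k\mid\mathcal F_t)\ge pw$. So the first probability is at most $1/p-1$ times the second. Multiply by $I_n$, sum over $t$ and take expectations. For each $n$, at most one round has $i_t=k$ and $T_{k,t}=n$, which proves the first claim. Lemma~\ref{lem:under} then gives~\eqref{eq:low}.
\end{proof}

\begin{lemma}\label{lem:log}
Assume $\mu^*<1$ and fix $i\ne i^*$. Put $\kappa=\Kinf(\mathcal D_i,\mu^*)$ and $b=\log\frac1{1-\mu^*}$. Then
\begin{equation}\label{eq:b}
b/\kappa\le Cg(\Delta_i).
\end{equation}
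Moreover, let $B$ be a predictable set of sampling rounds in which $a_{i^*}$ is a candidate, and let $M\ge\max\{1,\E|B|\}$. Then
\[
\E\,|\{t\in B:i_t=i\}|\le\frac{\log M}\kappa+Cg(\Delta_i).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_i$. We have $\kappa\ge KL(\mu_i,\mu^*)\ge(1-\mu_i)\log\frac{1-\mu_i}{1-\mu^*}-\Delta$. Since $1-\mu_i\ge\Delta$, this gives $b\le\log(e/\Delta)+\kappa/\Delta$. Together with $\kappa\ge2\Delta^2$, it proves~\eqref{eq:b}.

Let $u$ attain the maximum in~\eqref{eq:dual} for $(\mathcal D_i,\mu^*)$; then $u>0$. Let $X\sim\mathcal D_i$ and $F=1-u+u(1-X)/(1-\mu^*)$. Then $\E\log F=\kappa$ and $\log F\le b$. The left derivative of the objective at $u$ is $\E[1-1/F]/u$. Hence $\E[1/F]\le1$, with equality if $u<1$. Whether or not $u<1$, it follows that $\E[(1-X)/F]=1-\mu^*$. By the Cauchy--Schwarz inequality,
\[
\Delta=\E[(1-X)(1-1/F)]\le\sqrt{\E(1-F^{-1/2})^2\;\E(1+F^{-1/2})^2}\le\sqrt{8(1-\E F^{-1/2})}.
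\]
Thus
\begin{equation}\label{eq:affinity}
\E F^{-1/2}\le1-\Delta^2/8 .
\end{equation}

Let $L_n$ be the sum of the values of $\log F$ at the first $n$ rewards of $a_i$. Define
\[
1-y_n=\frac{n+2}{n+1}(1-\mu^*),\qquad x=\mu_i+\frac\Delta2,\qquad n_1=\lceil176\,g(\Delta)\rceil .
\]
Take $t\in B$ with $i_t=i$, and write $n=T_{i,t}$ and $\theta=\theta_{i,t}=\tmax_t$. At least one of the following five cases occurs. We bound the expected number of rounds in each.

\emph{Case 1: $L_n\le\log M$.} Each $n$ occurs at most once. Let $\tau$ be the first index with $L_\tau>\log M$. Wald's identity gives $\E\tau\le(\log M+b)/\kappa$. For $s\ge1$, Markov's inequality and~\eqref{eq:affinity} give $\P(L_{\tau+s}\le L_\tau)\le(1-\Delta^2/8)^s$. So this case contributes at most $(\log M+b)/\kappa+8/\Delta^2$.

\emph{Case 2: $L_n>\log M$ and $\theta>y_n$.} By Lemma~\ref{lem:tails}(i),
\[
p_{i,n}(y_n)\le\Big(\frac{n+2}{n+1}\Big)^ne^{-L_n}\le\frac eM .
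\]
Since $B$ is predictable, this case contributes at most $e\,\E|B|/M\le e$.

\emph{Case 3: $\theta\le x$.} By~\eqref{eq:low} with $k=i^*$, this contributes at most $Cg(\Delta/2)$.

\emph{Case 4: $n<n_1$ or $m_{i,n}>\mu_i+\Delta/4$.} By (F1), this contributes at most $n_1+8/\Delta^2$.

\emph{Case 5: $n\ge n_1$, $m_{i,n}\le\mu_i+\Delta/4$ and $x<\theta\le y_n$.} Put $z_j=2^{-j}(1-x)$, and let $j\ge0$ satisfy $z_{j+1}\le1-\theta<z_j$. From $\theta\le y_n$ and $1-x\ge\Delta/2$ we get
\[
\mu^*-\theta\ge\frac{1-\theta}{n+2}\ge\eps_{n,j}:=\frac{\Delta}{2^{j+2}(n+2)} .
\]
We have $KL(m_{i,n},x)\ge\Delta^2/8$, and $\partial_yKL(m_{i,n},y)\ge\Delta/(4(1-y))$ for $y\ge x$. Since $n\Delta\ge16$, Lemma~\ref{lem:tails}(ii) gives $p_{i,n}(1-z_j)\le e^{-n\Delta^2/8}2^{-4j}$.

Any real random variable $\xi$ satisfies $\P(v<\xi\le w)\le\P(\xi>v)\P(\xi\le w)$. By conditional independence of the samples, it follows that
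\[
\P(\theta_{i,t}>1-z_j,\ \tmax_t\le\mu^*-\eps_{n,j}\mid\mathcal F_t)
\le e^{-n\Delta^2/8}2^{-4j}\,\P(\tmax_t\le\mu^*-\eps_{n,j}\mid\mathcal F_t).
\]
For fixed $(n,j)$, sum over the rounds using~\eqref{eq:low} and $g(\eps)\le\eps^{-3}$. This case contributes at most
\[
C\sum_{n\ge n_1}\sum_{j\ge0}e^{-n\Delta^2/8}\,2^{-j}\,\frac{(n+2)^3}{\Delta^3}
\le C\Delta^{-11}e^{-n_1\Delta^2/16}\le C .
\]
Adding the five bounds and using~\eqref{eq:b} proves the lemma.
\end{proof}

\subsection{The regret decomposition}

\begin{proof}[Proof of Theorem~\ref{teo:main}]
Put $\Lambda=K\delta^{-2}\log(K/\delta)$, and assume first that $\mu^*<1$. Split the rounds with a suboptimal leader $a_k$ into three predictable sets:
\begin{itemize}
\item $B_0$, the forced rounds;
\item $B_1$, the sampling rounds with $\hat\mu_{k,t}\le\mu_k+\delta/2$;
\item $B_2$, the sampling rounds with $\hat\mu_{k,t}>\mu_k+\delta/2$.
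\end{itemize}
Let $B_2'\subseteq B_2$ consist of the rounds in which $a_{i^*}$ is not a candidate.

\paragraph{The set $B_1$.}
The leader $a_k$ has a neighbor $a_{k'}$ with $\mu_{k'}\ge\mu_k+\delta$. If $\tmax_t\le\hat\mu_{k,t}+\delta/4$, then $\tmax_t\le\mu_{k'}-\delta/4$. By~\eqref{eq:low}, summed over $k'$, there are at most $CKg(\delta/4)$ such rounds in expectation.

In every other round of $B_1$, the pulled arm $a_j$ has $\theta_{j,t}>\hat\mu_{k,t}+\delta/4\ge\hat\mu_{j,t}+\delta/4$. Let $n_0=\lceil8\delta^{-2}\log(2K)\rceil$. At most $Kn_0$ rounds pull an arm with $T_{j,t}<n_0$. Given $\mathcal F_t$, the probability that some candidate with $T_{j,t}\ge n_0$ has such a sample is at most $Ke^{-n_0\delta^2/8}\le\frac12$, by Lemma~\ref{lem:tails}(ii). Therefore
\[
\E|B_1|\le CKg(\delta/4)+Kn_0+\tfrac12\E|B_1| .
\]
Since $\E|B_1|\le T$ is finite, we obtain $\E|B_1|\le C\Lambda$.

\paragraph{The set $B_0$.}
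Let $\lambda_k$ be the largest $n$ with $m_{k,n}>\mu_k+\delta/2$, or $0$ if there is none. By (F1), $\E\lambda_k\le\sum_{n\ge1}e^{-n\delta^2/2}\le2/\delta^2$. After $\lambda_k+1$ forced pulls of a suboptimal arm $a_k$, every sampling round led by $a_k$ belongs to $B_1$. By admissibility, each later forced pull of $a_k$ is separated from the previous one by such a round. Hence $|B_0|\le\sum_k(\lambda_k+1)+|B_1|$, and $\E|B_0|\le C\Lambda$.

\paragraph{The set $B_2$.}
Let $\beta=\delta/(2K)$. A round of $B_2$ with pulled arm $a_j$ has at least one of three types.

\emph{Type I: $\theta_{j,t}$ is not inflated.} Fix $r\in(0,1]$ and suppose that $1-\mu_j\ge r$. Since the leader $a_k$ has $\hat\mu_{k,t}\ge\hat\mu_{j,t}$, we get $1-\tmax_t\ge(1-\eta)\max\{1-\hat\mu_{k,t},r\}$. Apply Lemma~\ref{lem:compare} to each $a_k$, with $I_n=\ind\{m_{k,n}>\mu_k+\delta/2\}$ and the thresholds of Lemma~\ref{lem:over}. This gives
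\begin{equation}\label{eq:typeI}
\E\,|\{t\in B_2\text{ of type I}:1-\mu_{i_t}\ge r\}|\le\frac{CK}{r\delta^2}.
\end{equation}

\emph{Type II: $\pi_{j,T_{j,t}}>\beta$.} By Lemma~\ref{lem:inflated}, the expected number of such pulls of $a_j$ is at most
\begin{equation}\label{eq:typeII}
\frac{C\log(K/\delta)}{(1-\mu_j)\delta^2}.
\end{equation}

\emph{Type III: $\theta_{j,t}$ is inflated and $\pi_{j,T_{j,t}}\le\beta$.} Given $\mathcal F_t$, a round has this type with probability at most $K\beta=\delta/2$.

Every arm has $1-\mu_j\ge1-\mu^*$, so the three bounds give $\E|B_2|\le C\Lambda/(1-\mu^*)+\frac\delta2\E|B_2|$. Every arm pulled in $B_2'$ has $1-\mu_j\ge\delta$, so they also give $\E|B_2'|\le C\Lambda/\delta+\frac\delta2\E|B_2'|$. Thus
\begin{equation}\label{eq:B2}
\E|B_2|\le\frac{C\Lambda}{1-\mu^*},\qquad\E|B_2'|\le\frac{C\Lambda}\delta .
\end{equation}

We now bound the regret in $B_2'$. For $j\ne i^*$,
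\[
\Delta_j\le1-\mu_j=\int_0^1\ind\{1-\mu_j\ge\max(r,\delta)\}\,dr .
\]
By~\eqref{eq:typeI}, the rounds of type I cost at most $CK\delta^{-2}\int_0^1dr/\max(r,\delta)\le C\Lambda$. By~\eqref{eq:typeII}, those of type II cost at most $C\Lambda$. Those of type III cost at most $\frac\delta2\E|B_2'|\le C\Lambda$.

\paragraph{The remaining rounds.}
So far, the regret in $B_0\cup B_1\cup B_2'$ is at most $C\Lambda$. Forced rounds led by $a_{i^*}$ cost nothing. All the other rounds are sampling rounds in which $a_{i^*}$ is a candidate.

For $i\in N(i^*)$, apply Lemma~\ref{lem:log} to these rounds with $M=T$. The pulls of $a_i$ cost at most
\[
\frac{\Delta_i\log T}{\Kinf(\mathcal D_i,\mu^*)}+\frac{C\log(e/\delta)}\delta .
\]
For $i\notin N^+(i^*)$, the remaining pulls of $a_i$ all lie in $B_2\setminus B_2'$. Apply Lemma~\ref{lem:log} to this set with $M=C\Lambda/(1-\mu^*)$, as~\eqref{eq:B2} allows. By~\eqref{eq:b} and $\kappa\ge2\Delta_i^2$, these pulls cost at most
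\[
\Delta_i\Big(\frac{\log(C\Lambda)}{2\Delta_i^2}+Cg(\Delta_i)\Big)\le\frac{C\log(K/\delta)}\delta .
\]
Summing over $i$ proves both claims when $\mu^*<1$.

\paragraph{The case $\mu^*=1$.}
Fix $T$ and replace $\mathcal D_{i^*}$ by the Bernoulli law of mean $1-z$, where $0<z<\delta/2$. This is a UMAB setting with the same optimal arm, in which $\delta$ is replaced by a number at least $\delta-z$. The two runs can be coupled to agree for $T$ rounds with probability at least $1-zT$. Also $\Kinf(\mathcal D_i,1-z)\ge KL(\mu_i,1-z)\to\infty$ as $z\to0$, for each $i\ne i^*$. Apply the bounds already proved and let $z\to0$.
\end{proof}

\section{Appendix B: Proof of Theorem~\ref{teo:line}}

\begin{proof}
Let $\tau$ be the number of rounds before the first pull of $a_K$. Each of them costs at least $\frac12$, so it suffices to show that $\E\tau\ge cK/\delta^2$. We may assume that $\tau<\infty$ almost surely. By the tie rule, an arm other than $a_1$ can lead only after it has been pulled. Hence, for each $j<K$, the first pull of an arm with index above $j$ occurs in a round led by $a_j$.

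Fix $3\le j\le K-1$ and put $x=\mu_{j-1}\in[\frac14,\frac12]$. Fix integers $1\le n\le1/\delta$ and $0\le S\le nx/4$, and put $q=\P(\Bin(n,x)=S)$. Let $H=H_{j,n,S}$ be the event that the reward sequences satisfy:
\begin{itemize}
\item[(a)] $nm_{j,n}=S$, and $m_{j,s}<x/2$ for all $s\le n$;
\item[(b)] $m_{j-1,s}\ge3x/4$ for all $s\ge1$, and $m_{j-1,s}\ge x-1/n$ for all $s\ge2n^2$;
\item[(c)] $m_{j-2,s}\le3/4$ for all $s$.
\end{itemize}

\paragraph{The probability of $H$.}
Comparing binomial weights gives $\P(nm_{j,n}=S)\ge(1-2\delta)^nq\ge q/16$. Running averages of exchangeable variables form a reverse martingale, so Doob's maximal inequality applies to them. Given $nm_{j,n}=S$, the rest of (a) therefore fails with probability at most $\frac12$. Likewise, the first part of (b) fails with probability at most $(1-x)/(1-3x/4)\le\frac{15}{16}$, and (c) fails with probability at most $\frac23$. By (F1), the second part of (b) fails with probability at most $e^{-4}<\frac1{32}$. The three arms are independent, so
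\begin{equation}\label{eq:H}
\P(H)\ge cq .
\end{equation}

\paragraph{Disjoint waiting periods.}
On $H$, arm $a_j$ cannot lead while $T_{j,t}\le n$. Indeed, it cannot lead before its first pull. By the time of that pull, $a_{j-1}$ has led and hence has been pulled, so (a) and (b) give $\hat\mu_{j-1,t}>\hat\mu_{j,t}$. Since $\tau<\infty$, arm $a_j$ eventually leads, so it is pulled more than $n$ times.

Let $\tau_{j,n}$ be the number of rounds with $T_{j,t}=n$. On $H$ these rounds precede the first pull of $a_K$, and in each of them $j$ is the largest index pulled so far. Thus no round is counted for two triples $(j,n,S)$, and
\begin{equation}\label{eq:sum}
\E\tau\ge\sum_{j,n,S}\E[\tau_{j,n}\ind_{H_{j,n,S}}].
\end{equation}

\paragraph{The length of one period.}
Condition on all the reward sequences, and suppose that $H$ holds. In a round with $T_{j,t}=n$, arm $a_j$ can be pulled only if $a_{j-1}$ leads. If $T_{j-1,t}=s$, the probability of that pull is at most $w_s:=\P(\theta_j>\theta_{j-1})$, where the two samples use $n$ and $s$ rewards respectively. Comparing both samples with $x/2$, Lemma~\ref{lem:tails}(ii) gives $w_s\le e^{-n/128}+e^{-s/128}$. Therefore
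\begin{equation}\label{eq:early}
\sum_{1\le s<2n^2}w_s\le C .
\end{equation}

For larger $s$ we need a finer bound. On $\{0,\dots,S\}$, each weight of $\Bin(n,x)$ is at least four times the preceding one, so $\P(\Bin(n,x)\le S)\le\frac43q$. Hence, for $y\in[0,1]$,
\[
\P(\theta_j>y)=\P(\Bin(n+1,y)\le S)\le\P(\Bin(n,y)\le S)\le\tfrac43\,q\,e^{2n(x-y)_+}.
\]
For $y<x$, the last step bounds each ratio of binomial weights by $((1-y)/(1-x))^n$. For $s\ge2n^2$ and $z>0$, (b) and Lemma~\ref{lem:tails}(ii) give $\P(n(x-\theta_{j-1})>1+z)\le e^{-4z^2}$. Integrating over $y=\theta_{j-1}$ yields
\begin{equation}\label{eq:late}
w_s\le Cq\qquad\text{for all }s\ge2n^2 .
\end{equation}

Whenever $a_{j-1}$ leads during this period, it is pulled with probability at least a universal constant $c_0>0$. This is clear in a forced round. In a sampling round, take $y=\min\{\hat\mu_{j-1,t},\frac34\}\in[\frac3{16},\frac34]$. Both neighbors have empirical mean at most $y$, so Lemma~\ref{lem:tails}(iii) bounds the probability below by $(1-y)y^2/e^3$.

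Consequently, when $T_{j-1,t}=s$, the next pull among $a_{j-1}$ and $a_j$ goes to $a_{j-1}$ with probability at least $c_0/(c_0+w_s)\ge e^{-w_s/c_0}$. By~\eqref{eq:early}, with probability at least $c$ there is a round with $T_{j,t}=n$ and $T_{j-1,t}\ge2n^2$. From the first such round, \eqref{eq:late} shows that the period lasts at least $1/(Cq)$ further rounds in expectation. Combining this with~\eqref{eq:H} gives $\E[\tau_{j,n}\ind_H]\ge c$.

There are $K-3$ values of $j$ and, for each $n$, at least $n/16$ values of $S$. By~\eqref{eq:sum},
\[
\E\tau\ge c(K-3)\sum_{1\le n\le1/\delta}n\ge c\,\frac K{\delta^2}.\qedhere
\]
\end{proof}

\end{document}
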